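\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\De}{\mathrm{De}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTR}{\mathrm{OPT}_{\mathrm{R}}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\E}{\mathbf{E}}

\title{Learning Disjunctions of Predicates\\ Is Almost as Easy as Teaching Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\FF$ be any set of predicates that cuts its domain into $m$ cells, and let $\FF_\vee$ be the class of their disjunctions. We determine the randomized membership query complexity of $\FF_\vee$ up to a factor polylogarithmic in $m$. Let $\Delta$ be the largest number of immediate descendants of a node in the Hasse diagram of $\FF_\vee$, and let $v\le\Delta$ be the VC-dimension of the class. It is known that $\Delta$ queries are necessary. We give a zero-error learner that asks $O(\Delta\log m+v\log^5 m)$ queries in expectation on every target. The earlier upper bounds are $|\FF|\cdot\Delta$ and a bound that is nearly quadratic in $\Delta$ in the worst case.

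It follows that, for every class closed under union or under intersection, the randomized query complexity equals the teaching dimension up to a factor polylogarithmic in the domain size. Our general learner is not time-efficient. For halfspaces we also give a deterministic learner that is within a factor $O(\log|\FF|)$ of the optimum in every dimension and takes polynomial time in constant dimension.
\end{abstract}

\section{Introduction}

In exact learning from membership queries \citep{A88}, a learner identifies an unknown function by evaluating it at points of its choice. Often the unknown function is a disjunction of some of the members of a known list of predicates. Group testing with restricted pools \citep{DH00}, searching a partial order \citep{LS85} and recovering a polyhedron from a list of candidate sides all have this form. So does the task of a program synthesizer that finds out which requirements its user has in mind by showing examples \citep{BDVY17}. Each query is an experiment or a question to a person, so the number of queries is the main resource.

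\citet{BDVY17} posed this problem for an arbitrary set $\FF$ of predicates. They ordered the class $\FF_\vee$ of disjunctions by implication and considered the largest number $\Delta$ of immediate descendants of a disjunction. They proved that every learner needs $\Delta$ queries and that their algorithm SPEX needs at most $|\FF|\cdot\Delta$. \citet{BM18} applied the general method of \citet{M82} and \citet{H95} to this class. For a class of VC-dimension $v$ on $m$ cells, that method gives $O(\Delta\cdot v\log m/\log(2\Delta))$ queries, and $v$ can be as large as $\Delta$. Both results leave a polynomial gap between the upper and lower bounds.

We close this gap up to a polylogarithmic factor for randomized learners. More precisely, we present an algorithm, TWINS, and use it to prove that for every $\FF$,
\begin{equation}\label{eq:main}
\Delta\ \le\ \OPTR(\FF_\vee)\ \le\ 8\Delta(1+\ln m)+O(v\log^5m)\ =\ O(\Delta\log^5m).
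\end{equation}
Here $\OPTR$ is the optimal expected number of queries of a zero-error learner on a worst-case target. The teaching dimension of $\FF_\vee$ lies between $\Delta$ and $2\Delta$. Thus a learner that knows nothing about the target needs hardly more examples than a helpful teacher who knows it.

Three examples show that the form of (\ref{eq:main}) is necessary. A factor $\log m$ cannot be avoided. The number of cells cannot be replaced by the number of predicates. Finally, without closure under disjunction, learning can be quadratically harder than teaching, even on a domain of polynomial size.

The difficulty is as follows. One round of $O(\Delta)$ queries tests a hypothesis, but it may reveal a single error, after which all the tests must be redone. TWINS avoids this by imagining a population of alternative runs of itself. It applies the definition of $\Delta$ to the knowledge that is \emph{common} to all these runs, and concludes that most undecided points can be decided in at least one of them. We then show that the runs \emph{share} the cost of establishing this common knowledge. The real run is indistinguishable from the imagined ones, so it receives its share of both the progress and the cost.

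The bound (\ref{eq:main}) concerns queries. The learner that attains it is randomized, and its running time is polynomial in the size of the Hasse diagram, which can be exponential. For halfspaces, the main example of \citet{BDVY17}, we remove these two limitations by a separate and simpler argument. We give a deterministic learner with $\Delta+O(v\log|\FF|)$ queries that takes polynomial time in constant dimension. Its approximation ratio is $O(\log|\FF|)$, compared with $|\FF|$ for SPEX.

The remaining sections proceed as follows. Section~\ref{sec:model} fixes the model, and Section~\ref{sec:prelim} develops the tools. Section~\ref{sec:alg} presents TWINS, proves (\ref{eq:main}), and gives the lower bounds. Section~\ref{sec:half} treats halfspaces. Section~\ref{sec:synth} interprets the result for program synthesis, and Section~\ref{sec:related} discusses earlier work.

\section{The Model and Class}\label{sec:model}

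Fix a finite set $\FF$ of predicates $f:X\to\{0,1\}$ and put $\FF_\vee=\{\vee_{f\in S}f\mid S\subseteq\FF\}$. The empty disjunction is the zero function, and logically equivalent disjunctions are identified. The learner is given $\FF$. It may ask for the value $F(x)$ of an unknown target $F\in\FF_\vee$ at any point $x$, and it must output $F$. By complementation, everything we prove also holds for conjunctions.

Two points lie in the same \emph{cell} if all the predicates agree on them. Such points are the same query. Except in Section~\ref{sec:half}, we therefore keep one point from each cell and assume that $X$ is finite.

\paragraph{Notations} We write $m=|X|$ for the number of cells and assume $m\ge2$. The set of immediate descendants of $G\in\FF_\vee$ in the implication order is $\De(G)$. We put $\Delta=\max_G|\De(G)|$ and assume $\Delta\ge1$. The worst-case number of queries of the best deterministic learner is $\OPT(\FF_\vee)$. For randomized learners that never err, the best worst-case expected number of queries is $\OPTR(\FF_\vee)\le\OPT(\FF_\vee)$. The symbol $\log$ denotes the binary logarithm, and all constants in $O(\cdot)$ are absolute.

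\section{Definitions and Preliminary Results}\label{sec:prelim}

We first describe disjunctions through their sets of zeros. We then define independent sets and prove the lemma that lets different runs share their cost. We end with the notion of a transcript. The two elementary Lemmas~\ref{lem:wit} and~\ref{lem:ind} are proved in Appendix~\ref{app:basic}.

\subsection{Closed Sets and Witnesses}

A set $D\subseteq X$ is \emph{closed} if $D=G^{-1}(0)$ for some $G\in\FF_\vee$. The set $X$ is closed, and so is every intersection of closed sets. Hence each $A\subseteq X$ lies in a smallest closed set $\cl(A)$. Throughout, $C=F^{-1}(0)$ is the closed set of the target. If $F$ is zero on $A$, then it is zero on $\cl(A)$.

A \emph{cover} of a closed set $D$ is a minimal closed set that strictly contains $D$. Covers correspond to immediate descendants, so $D$ has at most $\Delta$ of them. A \emph{witness} for a cover $D'$ of $D$ is a point of $D'\setminus D$. The next lemma restates facts from \citet{BDVY17}.

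\begin{lemma}\label{lem:wit}
Let $D$ be closed, and let $Z$ consist of one witness for each cover of $D$.
\begin{enumerate}[nosep]
\item No point is a witness for two different covers of $D$.
\item For every $y\notin D$ there is $z(y)\in Z$ such that $z(y)\in\cl(D\cup\{y\})$.
\end{enumerate}
\end{lemma}

\subsection{Independent Sets}

A set $I\subseteq X$ is \emph{independent over} a set $V$ if $x\notin\cl(V\cup(I\setminus\{x\}))$ for every $x\in I$. It is \emph{independent} if this holds for $V=\emptyset$. Let $v$ be the largest size of an independent set.

\begin{lemma}\label{lem:ind}
The number $v$ is the VC-dimension of $\FF_\vee$, and $v\le\Delta$. Every set $A$ has a subset $I$ with $|I|\le v$ and $\cl(I)=\cl(A)$.
\end{lemma}

For each of several closed sets, there can be $v$ points that are independent over it. Lemma~\ref{lem:share} shows that, if each point is missing from only a few of the closed sets, they must divide essentially one budget of $v$ among themselves.

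\begin{lemma}\label{lem:share}
Let $V_1,\ldots,V_N$ be closed sets, let $A\subseteq X$, and let $k\ge2$ be an integer. Suppose that each $x\in A$ satisfies $x\notin V_i$ for at most $k$ indices $i$. If $I_i\subseteq A\setminus V_i$ is independent over $V_i$ for every $i$, then $\sum_i|I_i|\le e\,k\,v$.
\end{lemma}
\begin{proof}
Select each index independently with probability $1/k$. Keep a pair $(i,x)$ with $x\in I_i$ if $i$ is selected and $x\in V_j$ for every other selected $j$. Each pair is kept with probability at least $\frac1k(1-\frac1k)^{k-1}\ge\frac1{ek}$.

Let $(i,x)$ be kept. The point of any other kept pair lies in $I_i\setminus\{x\}$ or in $V_i$. Since $x\notin\cl(V_i\cup(I_i\setminus\{x\}))$, the kept points are distinct and form an independent set. So at most $v$ pairs are kept. Taking expectations proves the lemma.
\end{proof}

\subsection{Transcripts}

A \emph{transcript} $\sigma$ is a sequence of queries and answers that is consistent with some target. Let $V_\sigma$ be the closure of the points answered $0$. A point $y$ is \emph{verified} in $\sigma$ if $y\in V_\sigma$. It is \emph{refuted} if $\cl(V_\sigma\cup\{y\})$ contains a point answered $1$. Otherwise it is \emph{undecided}.

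Every consistent target is $0$ on the verified points and $1$ on the refuted points. Both properties persist when the transcript is extended. If no point is undecided, then $C=V_\sigma$.

A \emph{prior} is a distribution $\pi$ that gives positive probability to every closed set. For a fixed prior, put
\[
p_\sigma(x)=\Pr_{C\sim\pi}[\,x\in C\mid C\text{ is consistent with }\sigma\,].
\]
To \emph{ask $x$ in $\sigma$} means to append the query $x$ to $\sigma$, with a freshly drawn answer that is $0$ with probability $p_\sigma(x)$. For every $y$, the value $p_\sigma(y)$ is a bounded martingale under such steps, however the queries are chosen.

\section{The Algorithm}\label{sec:alg}

We first design a learner for a target drawn from a known prior. The prior is removed in Section~\ref{sec:worst}. Fix
\[
L=2\lceil\log m\rceil+4,\qquad \theta_1=2^{-5},\qquad\theta_2=2^{-8},\qquad B=\lceil(2/\theta_2)\ln(4m)\rceil .
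\]

Figure~\ref{fig:alg} describes TWINS as a random process on transcripts. Its main loop is divided into \emph{epochs}, and $Y$ is the set of points that are undecided when the current epoch starts. A call to Round at \emph{level} $\ell$ receives a list $\PP$ of $2^\ell$ transcripts. It returns a list of the same length, whose $i$th entry extends the $i$th entry it received.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\underline{\bf Algorithm: TWINS}
\begin{enumerate}[nosep]
\item Start with the empty transcript $\sigma$.
\item While the set $Y$ of points undecided in $\sigma$ is nonempty: $(\sigma)\gets$ Round$(0,(\sigma),\mathbf 0)$.
\item Output the disjunction whose set of zeros is $V_\sigma$.
\end{enumerate}
\medskip
\underline{{\bf Round}$(\ell,\PP,c)$}
\begin{enumerate}[nosep]
\item If $\ell=L$: run Refute$(\PP)$ and return $\PP$.
\item Replace each transcript in $\PP$ by two copies of it (\emph{twins}).
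\item $A\gets\{x\mid c(x)<L\}$. Run Verify$(\sigma,A)$ independently for each $\sigma\in\PP$.
\item $c'(x)\gets c(x)+|\{\sigma\in\PP\mid x\notin V_\sigma\}|$ for $x\in A$, and $c'(x)\gets c(x)$ for $x\notin A$.
\item Do twice: $\PP\gets$ Round$(\ell+1,\PP,c')$.
\item From each pair of twins keep one, chosen by a fair coin. Return the kept list.
\end{enumerate}
\medskip
\underline{{\bf Verify}$(\sigma,A)$}
\begin{enumerate}[nosep]
\item $S\gets\{x\in A\setminus V_\sigma\mid p_\sigma(x)>\theta_1\}$.
\item For $j=0,1,2,\ldots$, do the following $B$ times, stopping as soon as $S=\emptyset$:
\begin{enumerate}[nosep]
\item Draw $2^j$ independent uniform points of $S$ and ask all of them in $\sigma$.
\item Remove $V_\sigma$ from $S$. Also \emph{drop} from $S$ every $x$ with $p_\sigma(x)\le\theta_2$.
\end{enumerate}
\end{enumerate}
\medskip
\underline{{\bf Refute}$(\PP)$}
\begin{enumerate}[nosep]
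\item $D\gets\bigcap_{\sigma\in\PP}V_\sigma$. Take $Z$ and $z(\cdot)$ for $D$ from Lemma~\ref{lem:wit}.
\item For $z\in Z$, let $W_z=\{y\mid y\text{ is undecided in all }\sigma\in\PP\text{ and }z(y)=z\}$.
\item Assign each $z$ with $|W_z|\ge|Y|/(4\Delta)$ to one $\sigma\in\PP$ with $p_\sigma(z)\le1/2$, if there is one.
\item After all the assignments are made, ask each assigned $z$ in its transcript.
\end{enumerate}
\end{minipage}}
\caption{The algorithm TWINS. Entries of the list $\PP$ are counted with multiplicity, and the counters $c:X\to\mathbb N$ are passed by value.}\label{fig:alg}
\end{figure}

Round duplicates the transcripts and lets each copy verify the points that it considers plausible zeros. The counter $c(x)$ records how often $x$ was left unverified. When it reaches $L$, the deeper calls stop working on $x$. At level $L$, Refute asks witnesses of the closed set $D$ that all the transcripts have verified. On the way back, half of the transcripts are discarded at each level.

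A query \emph{survives} if it belongs to the final transcript. Only the surviving queries have to be sent to the teacher.

\begin{lemma}\label{lem:sim}
If $C\sim\pi$, a learner can run the process of Figure~\ref{fig:alg} while making membership queries only for the surviving queries.
\end{lemma}
\begin{proof}
The tree of recursive calls and the positions in the lists are fixed in advance. At the start of each epoch, the learner tosses all the coins of Line~6 of Round. It then knows, whenever a query is asked, whether the query will survive. It sends the surviving queries to the teacher and draws the other answers itself.

When a surviving query $x$ is asked in $\sigma$, the transcript $\sigma$ consists exactly of the earlier surviving queries. Everything else in the history is a function of their answers and of coins that are independent of $C$. Given the history, the teacher therefore answers $0$ with probability $p_\sigma(x)$, as the process requires.
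\end{proof}

From now on we analyze the process as written, with the coins of Line~6 tossed when that line is reached. A query of Verify in a call of level $\ell$ survives if $\ell+1$ later coins all select it. Given the history up to the end of that Verify, this has probability $2^{-(\ell+1)}$. Likewise, a query of Refute survives with probability $2^{-L}$.

\begin{theorem}\label{thm:prior}
For every prior, TWINS outputs the target, and the expected number of surviving queries is at most $8\Delta(1+\ln m)+O(v\log^5m)$.
\end{theorem}

The proof has three parts. We bound the cost of Verify, we show that Refute almost always finds the transcripts it needs, and we deduce that each epoch decides an $\Omega(1/\log m)$ fraction of $Y$ in expectation.

\subsection{The Cost of Verifying}

\begin{lemma}\label{lem:verify}
Let $V$ be the value of $V_\sigma$ when Verify$(\sigma,A)$ starts. Let $\rho$ be the largest size of a subset of $A\setminus V$ that is independent over $V$. Then Verify asks $O(\rho\log m)$ queries in expectation.
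\end{lemma}
\begin{proof}
If $\rho=0$, then $A\subseteq V$ and nothing is asked. Assume $\rho\ge1$. Consider one execution of steps (a) and (b) with $t=2^j\ge2\rho/\theta_2$, and condition on the history before it. We may generate its answers by drawing $C$ from the current posterior and answering according to $C$. Every point of $S$ has $p_\sigma(x)>\theta_2$, so $\E|S\cap C|\ge\theta_2|S|$.

Fix $C$. Let $x_1,\ldots,x_t$ be the drawn points, and let $x_{t+1}$ be one more uniform point of $S$. Call an index $i\le t+1$ \emph{essential} if
\[
x_i\in C\quad\text{and}\quad x_i\notin\cl\big(V\cup\{x_h\mid h\ne i,\ x_h\in C\}\big).
\]
The points with essential indices are distinct and form a set that is independent over $V$. So there are at most $\rho$ essential indices. By symmetry, $t+1$ is essential with probability at most $\rho/(t+1)\le\theta_2/2$. If $x_{t+1}\in C$ and $t+1$ is not essential, then $x_{t+1}$ is verified after step (a). Averaging over $C$, the expected size of $S$ shrinks by the factor $1-\theta_2/2$ or better.

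Let $j_0$ be the least $j$ with $2^j\ge2\rho/\theta_2$. For each $j\ge j_0$, the set $S$ is still nonempty after the $B$ executions with conditional probability at most $m(1-\theta_2/2)^B\le1/4$. The expected number of queries is thus at most
\[
B\Big(2^{j_0}+\sum_{i\ge0}2^{j_0+i}4^{-i}\Big)=3B\,2^{j_0}=O(\rho\log m).\qedhere
\]
\end{proof}

The counters are what allows us to combine this bound with Lemma~\ref{lem:share}.

\begin{lemma}\label{lem:count}
At the start of every call Round$(\ell,\PP,c)$, the following hold for every $x$.
\begin{enumerate}[nosep]
\item If $c(x)<L$, then $x\notin V_\sigma$ for at most $L$ transcripts $\sigma\in\PP$.
\item If $\ell=L$ and $x\notin V_\sigma$ for some $\sigma\in\PP$, then $c(x)\ge L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 is clear for $\ell=0$. For $\ell\ge1$, the point $x$ belonged to $A$ in the parent call. Hence $c(x)$ is at least the number of transcripts that had not verified $x$ in Line~4 of that call. The present transcripts extend those transcripts one for one.

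For item 2, the point $x$ is unverified in every prefix of $\sigma$. So in each of the $L$ ancestor calls, either its counter was already at least $L$, or Line~4 increased it.
\end{proof}

\begin{lemma}\label{lem:cost}
Given the history before an epoch, the expected number of surviving queries that Verify asks during the epoch is $O(vL^2\log m)$.
\end{lemma}
\begin{proof}
Consider a call of level $\ell<L$. By Lemma~\ref{lem:count}, after Line~2 each $x\in A$ is unverified in at most $2L$ transcripts. By Lemma~\ref{lem:share}, the numbers $\rho$ of all $2^{\ell+1}$ transcripts add up to at most $2eLv$. By Lemma~\ref{lem:verify}, Line~3 asks $O(Lv\log m)$ queries in expectation, over all the transcripts together. Each survives with probability $2^{-(\ell+1)}$. There are $2^\ell$ calls of level $\ell$, and there are $L$ such levels.
\end{proof}

\subsection{Points That Stay Unverified}

A call of level $L$ is \emph{bad} if, when it starts, some point $x\notin D=\bigcap_{\sigma\in\PP}V_\sigma$ has $p_\sigma(x)>1/2$ for all $\sigma\in\PP$. In a call that is not bad, Line~3 of Refute finds a transcript for every $z$ that it considers.

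\begin{lemma}\label{lem:bad}
Given the history before an epoch, the probability that the epoch contains a bad call is at most $m2^{-L}$.
\end{lemma}
\begin{proof}
Fix $x$, and let $\varphi(p)=\min(1,2p)$. Since $\varphi$ is concave, $\varphi(p_\sigma(x))$ is a bounded supermartingale as queries are asked in $\sigma$. At the start of a call Round$(\ell,\PP,c)$ define
\[
M=4^{c(x)}\prod_{\sigma\in\PP}\varphi(p_\sigma(x)).
\]
We claim that, given the history at the start of a call with $\ell<L$, the expected value of $M$ for each of its two subcalls is at most its own value of $M$.

\emph{The first subcall.} Take an input transcript, and let $p$ be its value of $p_\sigma(x)$. After Line~4, each of its two twins $\tau$ contributes a factor
\[
\xi_\tau=4^{[x\in A\text{ and }x\notin V_\tau]}\,\varphi(p_\tau(x)),
\]
where the brackets denote the indicator. The new value of $M$ is $4^{c(x)}\prod_\tau\xi_\tau$, and the factors are independent. It thus suffices to show $(\E\,\xi_\tau)^2\le\varphi(p)$. There are three cases.

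If $x\notin A$, then $\E\,\xi_\tau\le\varphi(p)\le1$, which is enough.

If $x\in A$ and $p\le\theta_1$, then $(\E\,\xi_\tau)^2\le16\varphi(p)^2\le32\theta_1\varphi(p)=\varphi(p)$.

Finally, let $x\in A$ and $p>\theta_1$, and let $q$ be the probability that Verify never drops $x$. In that event $x$ is verified when Verify stops, so $p_\tau(x)=1$ and $\xi_\tau=1$. Since $p_\tau(x)$ is a martingale, $q\le p$. From the moment $x$ is dropped, the conditional expectation of $\xi_\tau$ is at most $4\varphi(\theta_2)=\theta_1$. Hence
\[
\E\,\xi_\tau\le q+(1-q)\theta_1\le\min(1,\,p+\theta_1)\le\varphi(p)\le1,
\]
which is again enough.

\emph{The second subcall.} It receives the same counters as the first. So we need only show that the first subcall does not increase $\prod_\sigma\varphi(p_\sigma(x))$ in expectation. Condition on all the coins of Line~6 inside the first subcall. This determines, for each of its input transcripts, the chain of copies that will be returned. Each query extends at most one of these chains, and its answer is drawn from the posterior of the transcript in which it is asked. The product over these chains is therefore a bounded supermartingale. This proves the claim.

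The call of level $0$ has $M\le1$. By the claim, each of the $2^L$ calls of level $L$ has $\E M\le1$. If $x$ makes such a call bad, then $c(x)\ge L$ by Lemma~\ref{lem:count}, and all the factors $\varphi(p_\sigma(x))$ equal $1$. Then $M\ge4^L$, which has probability at most $4^{-L}$. A union bound over the points and the calls gives $m\cdot2^L\cdot4^{-L}$.
\end{proof}

\subsection{The Progress of an Epoch}

For a list $\PP$ that occurs in the epoch, let $u(\PP)$ be the number of points that are undecided in all its transcripts. These points belong to $Y$. Put
\[
h(u)=\max(0,\,u-|Y|/2).
\]
Define $g_L=1/4$ and $g_\ell=g_{\ell+1}-g_{\ell+1}^2/2$. Then $1/g_\ell=1/g_{\ell+1}+1/(2-g_{\ell+1})\le1/g_{\ell+1}+1$, and therefore
\begin{equation}\label{eq:g}
g_0\ge1/(L+4).
\end{equation}
Discarding one twin of each pair loses half of the progress, while making two subcalls almost doubles it. Lemma~\ref{lem:gain} shows that the net loss is only the quadratic term in this recurrence.

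\begin{lemma}\label{lem:gain}
Let $u_{\rm in}$ and $u_{\rm out}$ be the values of $u$ for the input and the output of a call of level $\ell$. Let $J$ be the indicator that neither this call nor any call inside it is bad. Given the history at the start of the call,
\[
\E[J\,h(u_{\rm out})]\le(1-g_\ell)\,h(u_{\rm in}).
\]
\end{lemma}
\begin{proof}
We use downward induction on $\ell$. Note that $u_{\rm out}\le u_{\rm in}$ always holds.

Let $\ell=L$. We may assume that the call is not bad and that $u_{\rm in}>|Y|/2$. The sets $W_z$ partition the $u_{\rm in}$ points that are undecided everywhere. Since $|Z|\le\Delta$, the sets with $|W_z|<|Y|/(4\Delta)$ contain at most $|Y|/4\le u_{\rm in}/2$ points in total.

Every other $z$ is asked in some $\sigma$ and is answered $1$ with probability at least $1/2$. In that event all of $W_z$ is refuted in $\sigma$, because
\begin{equation}\label{eq:refute}
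z\in\cl(D\cup\{y\})\subseteq\cl(V_\sigma\cup\{y\})\qquad\text{for all }y\in W_z .
\end{equation}
Thus $\E\,u_{\rm out}\le\frac34u_{\rm in}$. The function $h$ is convex and $h(0)=0$, so $h(u_{\rm out})\le(u_{\rm out}/u_{\rm in})\,h(u_{\rm in})$. The case $\ell=L$ follows.

Now let $\ell<L$, and let $u'$ be the value of $u$ just before Line~6. Lines~2--4 do not increase $u$. Applying the induction hypothesis to the two subcalls in turn gives
\[
\E[J\,h(u')]\le(1-g_{\ell+1})^2\,h(u_{\rm in}).
\]
Condition on the history before Line~6, which determines $J$ and $u'$. A point that was decided in an input transcript is decided in both of its twins. Any other point that is now decided in some transcript remains so after Line~6 with probability at least $1/2$. Hence $u'\le u_{\rm out}\le u_{\rm in}$, and the conditional expectation of $u_{\rm out}$ is at most $(u'+u_{\rm in})/2$.

On $[u',u_{\rm in}]$ the function $h$ lies below its chord, and the chord is nondecreasing. So the conditional expectation of $h(u_{\rm out})$ is at most $(h(u')+h(u_{\rm in}))/2$. Therefore
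\[
\E[J\,h(u_{\rm out})]\le\frac{(1-g_{\ell+1})^2+1}{2}\,h(u_{\rm in})=(1-g_\ell)\,h(u_{\rm in}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
The process stops only when no point is undecided, so its output is correct. Let $Y_t$ be the set $Y$ in epoch $t$, and let $r_t=(|Y_t|-|Y_{t+1}|)/|Y_t|$ be the fraction that this epoch decides. In every run,
\begin{equation}\label{eq:harm}
\sum_tr_t\le1+\frac12+\cdots+\frac1m\le1+\ln m .
\end{equation}

\emph{The number of epochs.} Condition on the history before epoch $t$. The call of level $0$ has $h(u_{\rm in})=|Y_t|/2$, and $|Y_{t+1}|\le|Y_t|/2+h(u_{\rm out})$. By Lemmas~\ref{lem:bad} and~\ref{lem:gain},
\[
\E|Y_{t+1}|\le\frac{|Y_t|}2+\big(1-g_0+m2^{-L}\big)\frac{|Y_t|}2 .
\]
Our choice of $L$ gives $m2^{-L}\le1/(2(L+4))$. With (\ref{eq:g}) we get $\E\,r_t\ge1/(4(L+4))$. By (\ref{eq:harm}), the expected number of epochs is at most $4(L+4)(1+\ln m)$.

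\emph{Queries of Verify.} By Lemma~\ref{lem:cost} and the bound on the number of epochs, the expected number of those that survive is $O(vL^3\log^2m)=O(v\log^5m)$.

\emph{Queries of Refute.} Consider an assigned pair $(z,\sigma)$ in epoch $t$. By (\ref{eq:refute}), with probability at least $1/2$ it refutes in $\sigma$ the set $W_z$, which consists of at least $|Y_t|/(4\Delta)$ points that were undecided when Refute started. Whether the query survives is decided by later coins, independently of its answer.

The sets refuted in this way by different surviving queries are disjoint. Within one call this holds by the definition of $W_z$, and across calls it holds because refuted points stay refuted. So the expected number of surviving queries of Refute in epoch $t$, given the history before the epoch, is at most $8\Delta\,\E\,r_t$. By (\ref{eq:harm}), the expected total is at most $8\Delta(1+\ln m)$.
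\end{proof}

\subsection{Removing the Prior}\label{sec:worst}

We now obtain the main result. Let $N$ be the number of nodes in the Hasse diagram of $\FF_\vee$, and assume that the predicates are given by their values on the $m$ cells.

\begin{theorem}\label{thm:main}
For every $\FF$ there is a randomized learner for $\FF_\vee$ that never errs and, on every target, asks at most
\[
8\Delta(1+\ln m)+O(v\log^5m)
\]
membership queries in expectation. It can be implemented in time $\mathrm{poly}(N,m,|\FF|)$.
\end{theorem}
\begin{proof}
Let $T$ be the bound of Theorem~\ref{thm:prior}. An epoch has $\mathrm{poly}(m)$ calls and transcripts, and $p_\sigma$ can be computed by listing the closed sets. So, for a prior of polynomial bit length, the expected running time of the learner of Lemma~\ref{lem:sim} is at most some $R=\mathrm{poly}(N,m,|\FF|)$.

Modify this learner so that it never repeats a query, and so that after $mR$ steps it asks all the remaining points. Fixing its coins now gives a deterministic learner that is correct on all targets and asks at most $m$ queries. By Markov's inequality, its expected number of queries over the coins and the prior is at most $T+1$.

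We use the multiplicative weights theorem \citep{FS99} in the following form. For $K\ge\log N$ there is a polynomial-time rule that chooses priors $\pi_1,\ldots,\pi_K$, where $\pi_i$ depends only on $q_1,\ldots,q_{i-1}$, such that for every sequence of functions $q_i$ from the closed sets to $[0,m]$,
\[
\max_C\frac1K\sum_{i=1}^Kq_i(C)\le\frac1K\sum_{i=1}^K\E_{C\sim\pi_i}\,q_i(C)+O\Big(m\sqrt{\tfrac{\log N}{K}}\Big).
\]
Take $K=O(m^2\log N)$ so that the last term is at most $1$. In step $i$, draw the coins of the learner for $\pi_i$, and find its number of queries $q_i(C)$ on every $C$ by simulation. Then run a uniformly chosen one of the $K$ deterministic learners with the real teacher. On every target, the expected number of queries is at most $T+2$.
\end{proof}

\subsection{Lower Bounds}

The lower bound of \citet{BDVY17} also applies to zero-error randomized learners. We repeat its short proof.

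\begin{theorem}\label{thm:lower}
$\OPTR(\FF_\vee)\ge\Delta$. In particular, (\ref{eq:main}) holds for every $\FF$.
\end{theorem}
\begin{proof}
Let the target's closed set $D$ have $\Delta$ covers. To exclude a cover, the learner must ask one of its witnesses. By Lemma~\ref{lem:wit}, this takes $\Delta$ different queries. The rest of (\ref{eq:main}) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:ind}.
\end{proof}

The same targets limit quantum learners. Each point distinguishes $D$ from at most one of its covers, so the learner must solve unordered search among $\Delta$ items. With bounded error this takes $\Omega(\sqrt\Delta)$ quantum queries \citep{BBBV97}. Hence, if $Q$ quantum membership queries suffice to learn $\FF_\vee$, then $O(Q^2\log^5m)$ classical queries suffice.

The next lemma, proved in Appendix~\ref{app:examples}, shows which features of Theorem~\ref{thm:main} are necessary. The \emph{teaching dimension} $\TD$ of a class is the least $t$ such that every member is the only member consistent with some $t$ labeled points.

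\begin{lemma}\label{lem:examples}
Let $d\ge1$ and $k\ge2$.
\begin{enumerate}[nosep]
\item There is $\FF$ with $\Delta=d$, $m=dk$ and $\OPTR(\FF_\vee)\ge\Delta\log(1+m/\Delta)$.
\item There is $\FF$ with $|\FF|=k^2$, $\Delta\le2k$ and $\OPTR(\FF_\vee)\ge k(k-1)/2$.
\item There is a class on $k^2$ points, not closed under disjunction, with $\TD\le k$ and $\OPTR\ge k(k-1)/2$.
\end{enumerate}
\end{lemma}

\section{A Deterministic Algorithm for Halfspaces}\label{sec:half}

In this section $X=\mathbb R^d$, and $\FF$ consists of $n\ge2$ distinct nonconstant predicates $[\langle w,x\rangle\ge\beta]$ with rational coefficients. The closed sets of Section~\ref{sec:prelim} are then intersections of strict linear inequalities, so they are convex and topologically open. A point is \emph{generic} if it lies on none of the bounding hyperplanes.

Convexity lets us turn any point where the target is $1$ into a predicate of the target. Let $S_F$ be the set of all predicates that imply the target $F$.

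\begin{lemma}\label{lem:segment}
Suppose we know a point $a$ with $F(a)=0$ and a generic point $b$ with $F(b)=1$. With $\lceil\log n\rceil$ queries we can find $f\in S_F$ such that $f(b)=1$. Moreover, there is a point $x_f$ at which $f$ is the only member of $S_F$ with value $1$.
\end{lemma}
\begin{proof}
The target is zero on the open set $\cl(\{a\})$. Choose a generic $a'$ in this set such that no point of the segment $[a',b]$ lies on two distinct bounding hyperplanes. This only requires $a'$ to avoid $O(n^2)$ hyperplanes.

The bounding hyperplanes cut the segment into at most $n+1$ open intervals. The target is constant on each, with value $0$ on the first and $1$ on the last. Binary search finds two consecutive intervals on which it changes from $0$ to $1$. Some member of $S_F$ changes from $0$ to $1$ there. Only one predicate $f$ has that bounding hyperplane and that orientation. It stays $1$ up to $b$, and we take $x_f$ in the second of the two intervals.
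\end{proof}

\begin{theorem}\label{thm:half}
A deterministic algorithm learns $\FF_\vee$ with at most
\[
\Delta+1+v(1+\ln n+\lceil\log n\rceil)=O(\log n)\cdot\OPT(\FF_\vee)
\]
membership queries. Its running time is $n^{O(d)}$ times a polynomial in the input length. In particular, it is polynomial for constant $d$.
\end{theorem}
\begin{proof}
First list one point from each face of the hyperplane arrangement, which takes the stated time. All the choices below, apart from those in Lemma~\ref{lem:segment}, are made by scanning this list.

If $\cl(\emptyset)$ is nonempty, any of its points is a zero of $F$. Otherwise, ask one witness for each cover of $\emptyset$. With at most $\Delta$ queries we either find a zero $a$ or conclude that $C=\emptyset$.

We then maintain a set $S\subseteq S_F$, initially empty, and let $H\supseteq C$ be the set of zeros of $\vee_{f\in S}f$. Let $R$ be the set of predicates that are $0$ at every point answered $0$ so far but are not identically $0$ on $H$. The set $R$ only shrinks. While $R\ne\emptyset$, ask a generic $b\in H$ that satisfies as many predicates of $R$ as possible. If $F(b)=1$, add to $S$ the predicate given by Lemma~\ref{lem:segment}. When $R=\emptyset$, every member of $S_F$ vanishes on $H$, so $H=C$.

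We count the answers $0$ in this loop. Since $H$ is open, a predicate that is $1$ somewhere on $H$ is $1$ at a generic point of $H$. So the closure of the generic points of $H$ is $H$. By Lemma~\ref{lem:ind}, at most $v$ of them already have closure $H$, and every predicate of $R$ is $1$ at one of these. Thus $b$ satisfies at least $|R|/v$ predicates of $R$, and the answer $0$ removes them all. This happens at most $1+v\ln n$ times.

We now count the answers $1$. Each adds a new predicate $f$ to $S$, since $f(b)=1$ and $b\in H$. For $f,f'\in S$ we have $f(x_{f'})=1$ exactly when $f=f'$. So the points $x_f$ form an independent set, and $|S|\le v$. Each answer $1$ costs $1+\lceil\log n\rceil$ queries. Adding up, and using $v\le\Delta\le\OPT(\FF_\vee)$, proves the theorem.
\end{proof}

\section{Application to Program Synthesis}\label{sec:synth}

\citet{BDVY17} consider synthesizers for which the specification of every program is a disjunction, or dually a conjunction, of predicates from a fixed set $\FF$. Such a synthesizer can obtain the specification from examples in two ways. The user can supply examples that determine it, which requires the user to understand $\FF$. Alternatively, the synthesizer can propose examples that the user only accepts or rejects. In the worst case, the first way takes $\TD(\FF_\vee)$ examples even for an ideal user. The second way is almost as economical.

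\begin{theorem}\label{thm:teach}
For every $\FF$ we have $\Delta\le\TD(\FF_\vee)\le2\Delta$. Consequently,
\[
\TD(\FF_\vee)\le\OPTR(\FF_\vee)=O\big(\TD(\FF_\vee)\cdot\log^5m\big).
\]
\end{theorem}
\begin{proof}
The proof of Theorem~\ref{thm:lower} gives $\TD\ge\Delta$. A closed set $C$ is determined by at most $v$ zeros whose closure is $C$, together with one witness for each of its covers. So $\TD\le v+\Delta\le2\Delta$. The queries of a zero-error learner determine the target, so $\TD\le\OPTR$. The last bound is Theorem~\ref{thm:main}.
\end{proof}

Every finite class that is closed under disjunction and contains the zero function equals $\FF_\vee$, where $\FF$ is the class itself. Theorem~\ref{thm:teach} therefore applies to all union-closed classes that contain the empty set and, by complementation, to all intersection-closed classes that contain the whole domain.

\section{Related Work}\label{sec:related}

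\paragraph{Exact Learning} The closest works are \citet{BDVY17} and \citet{BM18}. From the first we take the problem, the Hasse diagram, the witnesses and the lower bound $\Delta$. The second bounds the extended teaching dimension of $\FF_\vee$ in terms of the degrees of this diagram. It then uses the theorem of \citet{M82} and \citet{H95}, which loses a factor of about the logarithm of the size of the \emph{class}. Our loss depends only on the logarithm of the size of the \emph{domain}. The teaching dimension is due to \citet{GK95} and \citet{SM91}. For ideals of a partial order, \citet{LS85} showed that the information-theoretic bound is tight up to a constant. For general classes, \citet{SG04} bounded the classical query complexity by $O(Q^3\log m)$; see \citet{AGM26} for quantum--classical separations. \citet{B18} surveys the model.

\paragraph{Techniques} The relation between small generating sets and the VC-dimension of intersection-closed classes (Lemma~\ref{lem:ind}) appears in \citet{HSW90}. The symmetry argument in Lemma~\ref{lem:verify} is the sampling lemma of \citet{GW01}. The random selection in Lemma~\ref{lem:share} follows the method of \citet{CS89}. The recurrence for $g_\ell$ is the one satisfied by the survival probability of a critical branching process \citep{AN72}. The passage from priors to the worst case is the minimax principle, in the algorithmic form of \citet{FS99}. Locating a side of a polyhedron by binary search along a segment, as in Lemma~\ref{lem:segment}, is used by \citet{Ba91} and \citet{KP98}.

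\section{Conclusion}

One local parameter of the Hasse diagram, the largest number of immediate descendants, determines the randomized query complexity of learning disjunctions of arbitrary predicates up to a factor polylogarithmic in the number of cells. For halfspaces it determines even the deterministic complexity up to a factor $O(\log|\FF|)$. We leave three questions open for general predicates: whether $O(\Delta\log m)$ queries always suffice, whether a deterministic learner can achieve a polylogarithmic factor, and whether such a factor is achievable in time polynomial in $m$ and $|\FF|$.

\appendix

\section{Proofs for Section~\ref{sec:prelim}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:wit}]
The intersection of two different covers of $D$ is closed, contains $D$, and is strictly smaller than each of them. It therefore equals $D$, which proves item 1. For $y\notin D$, the closed set $\cl(D\cup\{y\})$ strictly contains $D$. So it contains a cover of $D$, and hence the chosen witness of that cover.
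\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ind}]
If $I$ is independent, then $\cl(I')\cap I=I'$ for every $I'\subseteq I$, so $I$ is shattered. Conversely, if $I$ is shattered, then for each $x\in I$ some closed set contains $I\setminus\{x\}$ and not $x$. Hence $v$ is the VC-dimension. A minimal $I\subseteq A$ with $\cl(I)=\cl(A)$ is independent, so it has at most $v$ points.

Let $I=\{x_1,\ldots,x_v\}$ be independent. Put $M_i=\cl(I\setminus\{x_i\})$ and $D=\bigcap_iM_i$. Since $x_i\notin D$, there is a cover $D_i$ of $D$ inside $\cl(D\cup\{x_i\})$. Then $D_i\subseteq M_j$ for all $j\ne i$. Also $D_i\not\subseteq M_i$, since otherwise $D_i\subseteq D$. So $D_1,\ldots,D_v$ are distinct, and $v\le\Delta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:examples}}\label{app:examples}

Write $[k]=\{1,\ldots,k\}$.

\emph{Item 1.} Let $X=[d]\times[k]$. For each $(i,j)\in X$, take the predicate that is $1$ exactly on the points $(i,j')$ with $j'\ge j$. A closed set consists of an initial segment of each of the $d$ rows. So $\Delta=d$ and there are $(k+1)^d$ targets. On a uniformly random target, a zero-error learner needs at least $d\log(k+1)$ queries in expectation.

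\emph{Item 2.} Let $X$ be the set of strings over $[k]$ of lengths $1,\ldots,k$. For $i,a\in[k]$, let $f_{i,a}(s)=1$ if and only if $|s|\ge i$ and $s_i\ne a$. The closed sets correspond to patterns $t\in([k]\cup\{*\})^\ell$ with $0\le\ell\le k$. The set of the pattern $t$ consists of the strings of length at most $\ell$ that match the corresponding prefix of $t$. Every strictly larger closed set contains a set obtained by replacing one letter of $t$ by $*$, or by appending one letter to $t$. Thus $\Delta\le2k$.

Draw $t\in[k]^k$ uniformly, and let the target be $\vee_if_{i,t_i}$. Its zeros are the prefixes of $t$. Fix $i$, the other letters of $t$, and the coins of the learner. Only queries of length at least $i$ that begin with $t_1\cdots t_{i-1}$ have answers that depend on $t_i$. Each of them tries one value for $t_i$, and it is answered $1$ if that value is wrong. The learner must try the correct value or $k-1$ wrong ones, so it tries at least $(k-1)/2$ wrong values in expectation. A query that tries a wrong value first differs from $t$ at position $i$, so it is counted for only one $i$. Summing over $i$ gives $k(k-1)/2$.

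\emph{Item 3.} Take the functions on $[k]\times[k]$ that have exactly one $1$ in each row. Each is determined by its $k$ ones. On a uniformly random target, the argument of item 2 shows that the learner asks at least $(k-1)/2$ points of each row in expectation. \qed

\end{document}
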